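\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand\tra{{\rm Tr}}
\newcommand\e{{\rm E}}
\newcommand\pardef{\stackrel{{\rm def}}{=}}
\newcommand\Q{\mathcal{Q}}
\newcommand\T{\mathcal{T}}
\newcommand\D{\mathcal{D}}
\newcommand\bSig{\boldsymbol{\Sigma}}
\newcommand\bmu{\boldsymbol{\mu}}
\newcommand\bth{\boldsymbol{\theta}}
\newcommand\bPhi{\boldsymbol{\Phi}}
\newcommand\hV{\widehat{V}}
\newcommand\hW{\widehat{W}}
\def\QED{\mbox{\rule[0pt]{1.4ex}{1.4ex}}}

\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}

\begin{document}

\title{A short proof of the parametric and semiparametric Whittle formula for stationary spherically invariant random processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whittle's formula expresses the asymptotic Fisher information matrix (FIM) rate of a stationary Gaussian process through its spectrum. Delmas, Abeida and Fortunati recently extended it to multidimensional compound Gaussian processes with arbitrary mean and with a known or unknown texture distribution. Their proof combines asymptotically equivalent block Toeplitz and circulant matrices, concentration estimates for the posterior of the texture, and the identification of a nuisance tangent space. In this paper, we give a short, self-contained proof that needs none of these tools. The matrix limits follow from one estimate on Fourier vectors, the known-texture case from one $L^1$ argument, and the unknown-texture case from one explicit submodel. The proof allows countably many atoms, an arbitrary density and any mixture of the two, and it removes the auxiliary moment conditions of the original derivation. An example shows that the known-texture formula can fail for a singular continuous texture.
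\end{abstract}

\section{Introduction}
\label{sec:intro}

Radar clutter and many kinds of interference have heavier tails than a Gaussian process can reproduce. A common remedy is to multiply a Gaussian process by the square root of an independent positive random variable, called the texture. The resulting compound Gaussian processes (CGPs) are also known as spherically invariant random processes (SIRPs) \cite{Yao1973}. They include the Student's $t$, $K$-distributed and $\epsilon$-contaminated Gaussian processes.

The Cram\'er-Rao bound on the parameters of the mean and spectrum of such a process is the inverse of the FIM. For $n$ observations, the FIM is given by the Slepian-Bangs formula \cite{Slepian1954,Bangs1971}. This formula has been extended to elliptically symmetric (ES) distributions whose density generator is known \cite{Besson2013,Greco2013}, parameterized \cite{Abeida2023} or unknown \cite{Fortunati2026}. It involves matrices whose size grows with $n$, which motivates a spectral expression for the limit of the FIM rate. Whittle \cite{Whittle1953} obtained one for zero-mean Gaussian processes. Non-zero means were considered in \cite{Zeira1990}, and scalar zero-mean CGPs in \cite{Delmas2024}.

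The general formula for multidimensional CGPs is due to Delmas, Abeida and Fortunati \cite[Result~8]{DAF2026}, and it is the starting point of the cyclostationary and complex-valued extensions in \cite{DA2026}. Their proof, the only one we know of, has three parts. The matrix terms are treated with the theory of asymptotically equivalent sequences \cite{Gray2006,Gutierrez2011}. The coefficient that depends on the atoms of the texture is obtained from pointwise posterior estimates and Chernoff bounds. Finally, the nuisance tangent space of the compound Gaussian (CG) model is determined and compared with that of the ES model.

The present paper replaces each part by a shorter argument.
\begin{itemize}
\item Fourier vectors are approximate eigenvectors of the covariance matrix, uniformly in frequency. This property passes to products and inverses, and gives all three matrix limits.
\item The dependence on the atoms comes from one conditional mean. We study it in $L^1$, where it splits linearly over the components of the texture distribution. No posterior distribution has to be estimated, and mixtures need no separate treatment.
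\item A change of scale of a non-degenerate texture can be compensated by a bounded reweighting that restores its mean. This one submodel gives the semiparametric limit, so the tangent space need not be determined.
\end{itemize}

Several ingredients have precedents. The approximate eigenvector property is classical in Szeg\H{o}'s theory \cite{Grenander1958} and is used at zero frequency in \cite{DAF2026}. Computing a trace by integrating over such vectors is the Berezin transform approach (see, e.g., \cite{Camper2024}). The expression of the Slepian-Bangs coefficients through conditional means is in \cite[Lemmas~1 and~2]{DAF2026}. The closest relative of our Lemma~\ref{lem:key} is the MMSE dimension theorem of Wu and Verd\'u \cite{Wu2011}, together with its pointwise version \cite{Barletta2025}. These works establish the same distinction between atoms and densities for a vanishing additive noise of fixed shape, using almost-everywhere limit theorems for kernels. Here the shape of the noise varies with $n$, and we use instead the textbook $L^1$ argument for approximate identities \cite[Ch.~8]{Folland1999}. No result of \cite{DAF2026}, \cite{Wu2011} or \cite{Barletta2025} is invoked in the proofs.

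The paper proceeds as follows. Section~\ref{sec:background} sets out the model and the definitions of the FIM. Section~\ref{sec:SB} gives the finite-sample FIM in a convenient form, and Section~\ref{sec:limit} derives its limit. Section~\ref{sec:illustrations} presents two examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

Bold lower case and upper case letters denote vectors and matrices. The superscripts $T$ and $H$ denote transpose and conjugate transpose. We write $\e(.)$, $\tra(.)$, $\otimes$, $\|.\|_2$ and ${\bf 1}$ for the expectation, trace, Kronecker product, spectral norm and indicator function. For a random variable (r.v.) $X$, $\|X\|_{L^p}\pardef(\e|X|^p)^{1/p}$. Limits are taken as $n\to\infty$ unless otherwise stated, and the dependence on $n$ is usually left implicit.

\section{Statistical Background}
\label{sec:background}

\subsection{Preliminaries on stationary SIRP}
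\label{sec:assumptions}

Let $({\bf x}_j)_{j\in\mathbb{Z}}$ be a stationary SIRP in $\mathbb{R}^m$ with mean $\bmu_x$, covariance sequence ${\bf R}_x(j)$ and spectrum ${\bf S}_x(f)\pardef\sum_j{\bf R}_x(j)e^{-i2\pi jf}$, all depending on $\bth\in\mathbb{R}^r$. With $N\pardef mn$, the vector of $n$ consecutive observations is
\begin{equation}
\label{eq:model}
{\bf y}_n\pardef({\bf x}_1^T,\dots,{\bf x}_n^T)^T=\bmu+\sqrt{\tau}\,\bSig^{1/2}{\bf n}_0,
\qquad {\bf n}_0\sim\mathcal{N}({\bf 0},{\bf I}_N).
\end{equation}
Here $\bmu$ stacks $n$ copies of $\bmu_x$, and the $(j,j')$-th block of $\bSig$ is ${\bf R}_x(j'-j)$. The texture $\tau>0$ is independent of ${\bf n}_0$, and its distribution $F$ depends neither on $n$ nor on $\bth$. A prime with an index $k$ denotes the derivative with respect to $\theta_k$ at the true parameter. We work in the setting of \cite{DAF2026}:
\begin{itemize}
\item[(A1)] $\sum_j\|{\bf R}_x(j)\|_2<\infty$, and ${\bf S}_x(f)$ is positive definite for every $f\in[0,1]$.
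\item[(A2)] $\bmu_x$ and ${\bf R}_x(j)$ are differentiable in $\bth$, with $\sum_j\|{\bf R}'_{x,k}(j)\|_2<\infty$. The spectrum is differentiated termwise: ${\bf S}'_{x,k}(f)=\sum_j{\bf R}'_{x,k}(j)e^{-i2\pi jf}$.
\item[(A3)] $\e(\tau)=1$, and $F$ is discrete, absolutely continuous, or a mixture of the two.\footnote{The ``continuous'' textures of \cite{DAF2026} have a density in the proof given there. Section~\ref{sec:singular} shows that the word must be read in this sense.}
\end{itemize}
Let $\D$ be the set of atoms of $F$, which is at most countable, and let $\beta\pardef P(\tau\in\D)$. The limiting formula contains $\e(\tau^{-1})$. We take it to be finite, and treat the infinite case in Remark~2 of Section~\ref{sec:main}.

Write ${\bf n}_0=\sqrt{NV}\,{\bf u}$, where $NV\sim\chi^2_N$ and ${\bf u}$ is uniform on the unit sphere. The r.v. $\tau$, $V$ and ${\bf u}$ are independent, and
\begin{equation}
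\label{eq:Q}
{\bf y}_n=\bmu+\sqrt{\Q}\,\bSig^{1/2}{\bf u},
\qquad
\Q\pardef({\bf y}_n-\bmu)^T\bSig^{-1}({\bf y}_n-\bmu)=N\tau V.
\end{equation}
The standardized r.v. $W\pardef\sqrt{N/2}\,(V-1)$ satisfies
\begin{equation}
\label{eq:W}
\e(W)=0,\qquad \e(W^2)=1,\qquad \e(W^4)=3+12/N\le15.
\end{equation}
In particular, $V\to1$ in probability.

\subsection{Reminder on the parametric and semiparametric FIM}
\label{sec:FIM}

Let $s_k\pardef\partial\ln p({\bf y}_n)/\partial\theta_k$ be the score, and let $\Pi(.|\T)$ be the orthogonal projection in $L^2$ onto the nuisance tangent space $\T$. The FIM is defined by \cite{Bickel1993}
\begin{equation}
\label{eq:FIM}
[{\rm FIM}_{{\bf y}_n}(\bth)]_{k,\ell}\pardef\e(\bar s_k\bar s_\ell),
\qquad \bar s_k\pardef s_k-\Pi(s_k|\T).
\end{equation}
When $F$ (equivalently, the density generator) is known, $\T=\{0\}$.

When $F$ is unknown, $\T$ is the closed linear span of the scores $h$, at $\epsilon=0$, of the regular submodels $\epsilon\mapsto F_\epsilon$ of unit-mean texture distributions with $F_0=F$. Regular means that the distribution of ${\bf y}_n$ is differentiable in quadratic mean, and that the constraint $\e(\Q)=N$ can be differentiated under the integral sign. Since the densities depend on ${\bf y}_n$ only through $\Q$, each such score satisfies
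\begin{equation}
\label{eq:nuisance}
h=h(\Q)\in L^2,\qquad \e(h)=0,\qquad \e(\Q h)=0.
\end{equation}
One may instead take for $\T$ the closure of the set of all $h$ satisfying \eqref{eq:nuisance}. This is the tangent space of the ES model \cite{Fortunati2026}, and the space with which the FIM is computed in \cite{DAF2026}. Our proof applies word for word to both choices.

\section{The Slepian-Bangs Formula in Terms of One Conditional Mean}
\label{sec:SB}

Define ${\bf b}_k\pardef\bSig^{-1/2}\bmu'_k$ and ${\bf A}_k\pardef\bSig^{-1/2}\bSig'_k\bSig^{-1/2}$, together with
\begin{equation}
\label{eq:rho}
\hW\pardef\e(W|\Q),\qquad
\hV\pardef\e(V|\Q)=1+\sqrt{2/N}\,\hW,\qquad
\rho_n\pardef\min_{h\in\T}\e[(\hW-h)^2].
\end{equation}
Note that $0\le\rho_n\le\e(\hW^2)\le1$. The following form of the Slepian-Bangs formula is derived in Appendix~\ref{app:SB}.

\begin{result}
\label{res:SB}
For any closed subspace $\T$ of square-integrable functions of $\Q$,
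\begin{equation}
\label{eq:SB}
[{\rm FIM}_{{\bf y}_n}(\bth)]_{k,\ell}
=a_{0,N}\,{\bf b}_k^T{\bf b}_\ell+a_{1,N}\tra({\bf A}_k{\bf A}_\ell)+a_{2,N}\tra({\bf A}_k)\tra({\bf A}_\ell),
\end{equation}
where
\begin{equation}
\label{eq:coef}
a_{0,N}=\e\Big(\frac{N\hV^2}{\Q}\Big),\qquad
a_{1,N}=\frac{N+2\e(\hW^2)}{2(N+2)},\qquad
a_{2,N}=\frac{\rho_n-2a_{1,N}}{2N}.
\end{equation}
\end{result}

The level of knowledge about $F$ therefore enters only through $\rho_n$. To interpret this number, consider a known mean and a power factor $\theta$, i.e., ${\bf R}_x(j)=\theta{\bf R}(j)$. Then ${\bf A}_1={\bf I}_N/\theta$ and
\begin{equation}
\label{eq:power}
{\rm FIM}_{{\bf y}_n}(\theta)=\rho_n\,\frac{N}{2\theta^2}.
\end{equation}
Thus $\rho_n$ is the fraction of the Gaussian information on the power that remains available.

\section{Limit of the FIM Rate}
\label{sec:limit}

As in \cite{DAF2026}, we study the matrix terms and the coefficients of \eqref{eq:SB} separately.

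\subsection{Asymptotic properties of the matrix terms}

The following limits are proved together in Appendix~\ref{app:matrix}.

\begin{result}
\label{res:matrix}
Under (A1) and (A2),
\begin{align}
\label{eq:lim mean}
\frac1n{\bf b}_k^T{\bf b}_\ell&\to\bmu_{x,k}^{\prime T}{\bf S}_x^{-1}(0)\bmu'_{x,\ell},\\
\label{eq:lim tr1}
\frac1n\tra({\bf A}_k)&\to\int_0^1\tra\big({\bf S}_x^{-1}(f){\bf S}'_{x,k}(f)\big)df,\\
\label{eq:lim tr2}
\frac1n\tra({\bf A}_k{\bf A}_\ell)&\to\int_0^1\tra\big({\bf S}_x^{-1}(f){\bf S}'_{x,k}(f){\bf S}_x^{-1}(f){\bf S}'_{x,\ell}(f)\big)df.
\end{align}
\end{result}

\subsection{Asymptotic properties of the coefficients}

The r.v. $\Q/N=\tau(1+\sqrt{2/N}\,W)$ is a slightly perturbed copy of $\tau$. If $\tau$ falls on an atom, that atom can be recognized and $W$ can be recovered. If $\tau$ is drawn from a density, the perturbation cannot be detected. The next lemma, proved in Appendix~\ref{app:key}, makes this precise.

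\begin{lemma}
\label{lem:key}
Under (A3), $\|\hW-W{\bf 1}_{\tau\in\D}\|_{L^2}\to0$.
\end{lemma}

For an unknown texture distribution, we use the following bound, proved in Appendix~\ref{app:submodel}.

\begin{lemma}
\label{lem:submodel}
If $F$ is unknown and $P(\tau=1)<1$, then $\rho_n\le C/N$, where $C$ depends only on $F$.
\end{lemma}

\begin{result}
\label{res:coef}
Under (A3), $a_{0,N}\to\e(\tau^{-1})$, $a_{1,N}\to\frac12$ and $na_{2,N}\to c$, where
\begin{equation}
\label{eq:c}
c\pardef
\begin{cases}
-\frac{1-\beta}{2m}&\text{if $F$ is known},\\
0&\text{if $F$ is unknown and $\tau=1$ almost surely},\\
-\frac{1}{2m}&\text{if $F$ is unknown and $P(\tau=1)<1$}.
\end{cases}
\end{equation}
\end{result}

{\it Proof:} The conditional Jensen inequality gives $a_{0,N}\le\e(NV^2/\Q)=\e(V/\tau)=\e(\tau^{-1})$. Both $V$ and $\hV$ tend to $1$ in probability, so $N\hV^2/\Q=\hV^2/(\tau V)$ tends to $\tau^{-1}$ in probability. Fatou's lemma then gives $\liminf a_{0,N}\ge\e(\tau^{-1})$.

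Since $0\le\e(\hW^2)\le1$, we have $a_{1,N}\to\frac12$, and hence $na_{2,N}=\frac{\rho_n-1}{2m}+o(1)$. If $F$ is known, then $\rho_n=\e(\hW^2)\to\beta$ by Lemma~\ref{lem:key}, because $\e(W^2{\bf 1}_{\tau\in\D})=\beta$. If $F$ is unknown and $\tau=1$, then $\hW=W=(\Q-N)/\sqrt{2N}$ is orthogonal to $\T$ by \eqref{eq:nuisance}, so $\rho_n=1$. In the last case, $\rho_n\to0$ by Lemma~\ref{lem:submodel}.
\hfill\QED

\subsection{The extended Whittle formula}
\label{sec:main}

We can now state the main theorem of \cite{DAF2026}.

\begin{result}
\label{res:main}
Under (A1)--(A3), with $c$ given by \eqref{eq:c},
\begin{align}
\nonumber
\lim_{n\to\infty}\frac1n[{\rm FIM}_{{\bf y}_n}(\bth)]_{k,\ell}
={}&\e(\tau^{-1})\,\bmu_{x,k}^{\prime T}{\bf S}_x^{-1}(0)\bmu'_{x,\ell}
+\frac12\int_0^1\tra\big({\bf S}_x^{-1}(f){\bf S}'_{x,k}(f){\bf S}_x^{-1}(f){\bf S}'_{x,\ell}(f)\big)df\\
\label{eq:Whittle}
&+c\left(\int_0^1\tra\big({\bf S}_x^{-1}(f){\bf S}'_{x,k}(f)\big)df\right)\left(\int_0^1\tra\big({\bf S}_x^{-1}(f){\bf S}'_{x,\ell}(f)\big)df\right).
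\end{align}
\end{result}

{\it Proof:} Divide \eqref{eq:SB} by $n$, write the last term as $(na_{2,N})\frac{\tra({\bf A}_k)}{n}\frac{\tra({\bf A}_\ell)}{n}$, and apply Results~\ref{res:matrix} and~\ref{res:coef}.
\hfill\QED

We add three remarks on the scope of this proof.
\begin{enumerate}
\item {\it Conditions on the texture.}
The derivation in \cite{DAF2026} uses $\e(\tau^{-2})<\infty$ for the mean term and $\e(\tau^2)<\infty$ in the semiparametric case. It takes finitely many atoms in the discrete case and a continuous density in the continuous case. None of these conditions is needed here. For example, the atoms may be dense in the support of the density.

\item {\it The case $\e(\tau^{-1})=\infty$.}
The last two terms of the score \eqref{eq:score} are always square-integrable. The first has second moment $a_{0,N}{\bf b}_k^T{\bf b}_k$ and vanishes when $\bmu'_{x,k}={\bf 0}$. Fatou's lemma still applies and gives $a_{0,N}\to\infty$. Hence \eqref{eq:Whittle} holds in $[0,\infty]$ for $k=\ell$, with $\infty\cdot0=0$ and with infinite information assigned to a score outside $L^2$. Any direction of $\mathbb{R}^r$ can be taken as a coordinate, so \eqref{eq:Whittle} remains valid as an identity of quadratic forms.

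\item {\it Parameterized density generators.}
If $F$ is known up to a finite-dimensional parameter, $\T$ is spanned by the scores of that parameter, which are functions of $\Q$. Since $0\le\rho_n\le\e(\hW^2)\to\beta$, formula \eqref{eq:Whittle} holds with $c=-\frac1{2m}$ whenever $F$ is absolutely continuous, whatever the parameterization.
\end{enumerate}

\section{Analytical Illustrations}
\label{sec:illustrations}

In both examples $F$ is known. Neither is needed for the proof of Result~\ref{res:main}.

\subsection{Student's $t$ process}

For $\nu>2$ degrees of freedom, $\tau^{-1}$ is gamma distributed with shape $\nu/2$ and rate $(\nu-2)/2$. Conjugacy gives $N\hV=(N+\nu)\Q/(\Q+\nu-2)$, and $\Q/(\Q+\nu-2)$ is beta distributed with parameters $(N/2,\nu/2)$. Its variance yields $\rho_n=\nu/(N+\nu+2)$, which tends to $\beta=0$. By \eqref{eq:power}, the Cram\'er-Rao bound on the power tends to $2\theta^2/\nu$. This agrees with the floor found in \cite[Sect.~VI]{DAF2026}.

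\subsection{A singular continuous texture}
\label{sec:singular}

Singular inputs are known to behave irregularly in small additive noise \cite{Wu2011}. The following example shows that they cannot be admitted in (A3). Let $\eta_1,\eta_2,\dots$ be independent uniform signs, and set
\[
\tau\pardef1+\sum_{l\ge1}\eta_l4^{-l^2},\qquad
\tau_j\pardef1+\sum_{l=1}^j\eta_l4^{-l^2}.
\]
This texture is positive, has mean one and has no atom, so $\beta=0$. Take $n=16^{j^2+j}$ and let $j\to\infty$. Then $\sqrt n\,|\tau-\tau_j|\le4^{-j}$, and hence $\e|\Q/N-\tau_j|=O(4^{-j^2-j})$. The possible values of $\tau_j$ are at least $4^{-j^2}$ apart. Therefore the one nearest to $\Q/N$, denoted by $\tilde\tau$, equals $\tau_j$ with probability tending to one. On that event, $\widetilde W\pardef(\Q/\tilde\tau-N)/\sqrt{2N}$ satisfies
\[
\widetilde W-W=\sqrt{N/2}\,(\tau/\tau_j-1)V,
\]
so $\widetilde W-W\to0$ in probability.

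Clipping $\widetilde W$ to $[-M,M]$ gives a function $h(\Q)$ with $\limsup_j\|W-h(\Q)\|_{L^1}\le1/M$. By \eqref{eq:contraction} and \eqref{eq:Holder} below, $\|\hW-W\|_{L^2}\to0$, so $\rho_n\to1$ along this subsequence. By \eqref{eq:power}, the FIM rate of a power factor tends to $m/(2\theta^2)$ along it, whereas \eqref{eq:Whittle} with $\beta=0$ would give zero.

\section{Conclusion}
\label{sec:conclusion}

We have given a short proof of the extension of Whittle's formula to stationary CGPs with arbitrary mean, for known and unknown texture distributions. The correction to the covariance term is governed by the number $\rho_n$. It tends to the mass of the atoms when the texture distribution is known, and to zero when this distribution is unknown and non-degenerate. The proof covers every unit-mean texture without a singular continuous component, and this restriction cannot be dropped when the distribution is known.

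\appendices

\section{Proof of Result \ref{res:SB}}
\label{app:SB}

The density of ${\bf y}_n$ is $\int p({\bf y}_n|t)\,dF(t)$, where $p(.|t)$ is the $\mathcal{N}(\bmu,t\bSig)$ density. For ${\bf y}_n\ne\bmu$ it can be differentiated under the integral sign, because $t^{-a}e^{-q/2t}$, $a>0$, is bounded in $t>0$, locally uniformly in $q>0$. This gives Fisher's identity $s_k=\e[\partial\ln p({\bf y}_n|\tau)/\partial\theta_k\,|\,{\bf y}_n]$. By \eqref{eq:Q},
\[
\frac{\partial\ln p({\bf y}_n|\tau)}{\partial\theta_k}
=\frac{NV}{\sqrt\Q}\,{\bf b}_k^T{\bf u}+\frac{NV}{2}\,{\bf u}^T{\bf A}_k{\bf u}-\frac12\tra({\bf A}_k).
\]
Observing ${\bf y}_n$ amounts to observing $(\Q,{\bf u})$, and ${\bf u}$ is independent of $(V,\Q)$. Conditioning on ${\bf y}_n$ therefore replaces $V$ by $\hV$. With the traceless matrix ${\bf B}_k\pardef{\bf A}_k-\frac1N\tra({\bf A}_k){\bf I}_N$, we get
\begin{equation}
\label{eq:score}
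s_k=\frac{N\hV}{\sqrt\Q}\,{\bf b}_k^T{\bf u}+\frac{N\hV}{2}\,{\bf u}^T{\bf B}_k{\bf u}+\frac{\tra({\bf A}_k)}{\sqrt{2N}}\,\hW.
\end{equation}

The odd moments of ${\bf u}$ vanish, and the standard second and fourth moments on the sphere give
\[
\e({\bf u}{\bf u}^T)=\frac{{\bf I}_N}{N},\qquad
\e[({\bf u}^T{\bf B}_k{\bf u})({\bf u}^T{\bf B}_\ell{\bf u})]=\frac{2\tra({\bf B}_k{\bf B}_\ell)}{N(N+2)}.
\]
Hence terms of the first two types in \eqref{eq:score} are orthogonal to each other and to every square-integrable function of $\Q$. Passing from $s_k$ to $\bar s_k$ thus only replaces $\hW$ by $\hW-\Pi(\hW|\T)$ in the third term, and
\[
\e(\bar s_k\bar s_\ell)=\e\Big(\frac{N\hV^2}{\Q}\Big){\bf b}_k^T{\bf b}_\ell
+\frac{N\e(\hV^2)}{2(N+2)}\tra({\bf B}_k{\bf B}_\ell)
+\frac{\rho_n}{2N}\tra({\bf A}_k)\tra({\bf A}_\ell).
\]
It remains to substitute $N\e(\hV^2)=N+2\e(\hW^2)$ and $\tra({\bf B}_k{\bf B}_\ell)=\tra({\bf A}_k{\bf A}_\ell)-\frac1N\tra({\bf A}_k)\tra({\bf A}_\ell)$.
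\hfill\QED

\section{Proof of Result \ref{res:matrix}}
\label{app:matrix}

Let ${\bf e}(f)\pardef n^{-1/2}(e^{-i2\pi f},\dots,e^{-i2\pi nf})^T$ and $\bPhi(f)\pardef{\bf e}(f)\otimes{\bf I}_m$. Block by block, one checks that
\begin{equation}
\label{eq:frame}
\bPhi^H\bPhi={\bf I}_m,\qquad
n\int_0^1\bPhi\bPhi^Hdf={\bf I}_N,\qquad
n\int_0^1\bPhi{\bf S}_x\bPhi^Hdf=\bSig.
\end{equation}
By (A1) and continuity, ${\bf S}_x(f)\ge c_1{\bf I}_m$ for some $c_1>0$. Hence \eqref{eq:frame} gives $\|\bSig^{-1}\|_2\le1/c_1$.

For $N\times N$ matrices ${\bf M}_n$ and a continuous $m\times m$ matrix function ${\bf G}$ on $[0,1]$, write ${\bf M}_n\simeq{\bf G}$ if
\[
\sup_n\|{\bf M}_n\|_2<\infty
\quad\text{and}\quad
\sup_f\|{\bf M}_n\bPhi(f)-\bPhi(f){\bf G}(f)\|_2\to0.
\]
We have $\bSig=\sum_j{\bf J}_j\otimes{\bf R}_x(j)$, where the $n\times n$ shift matrix ${\bf J}_j$ has ones at the positions $(l,l+j)$ and zeros elsewhere. The vectors ${\bf J}_j{\bf e}(f)$ and $e^{-i2\pi jf}{\bf e}(f)$ agree except in $\min(|j|,n)$ entries, where the first is zero. Therefore $\|\bSig\|_2\le\sum_j\|{\bf R}_x(j)\|_2$ and, by dominated convergence,
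\[
\sup_f\|\bSig\bPhi-\bPhi{\bf S}_x\|_2\le\sum_j\|{\bf R}_x(j)\|_2\sqrt{\min(|j|/n,1)}\to0.
\]
Thus $\bSig\simeq{\bf S}_x$, and likewise $\bSig'_k\simeq{\bf S}'_{x,k}$. The identities
\begin{align*}
\bSig^{-1}\bPhi-\bPhi{\bf S}_x^{-1}&=-\bSig^{-1}(\bSig\bPhi-\bPhi{\bf S}_x){\bf S}_x^{-1},\\
{\bf M}\widetilde{\bf M}\bPhi-\bPhi{\bf G}\widetilde{\bf G}&={\bf M}(\widetilde{\bf M}\bPhi-\bPhi\widetilde{\bf G})+({\bf M}\bPhi-\bPhi{\bf G})\widetilde{\bf G}
\end{align*}
show that $\bSig^{-1}\simeq{\bf S}_x^{-1}$ and that $\simeq$ is preserved by products.

If ${\bf M}_n\simeq{\bf G}$, then \eqref{eq:frame} shows that $\bPhi^H{\bf M}_n\bPhi\to{\bf G}$ uniformly in $f$, and that
\[
\frac1n\tra({\bf M}_n)=\int_0^1\tra(\bPhi^H{\bf M}_n\bPhi)\,df\to\int_0^1\tra({\bf G})\,df.
\]
Taking ${\bf M}_n=\bSig^{-1}\bSig'_k$ and ${\bf M}_n=\bSig^{-1}\bSig'_k\bSig^{-1}\bSig'_\ell$ gives \eqref{eq:lim tr1} and \eqref{eq:lim tr2}. Taking ${\bf M}_n=\bSig^{-1}$ and $f=0$ gives \eqref{eq:lim mean}, because $\bmu'_k=\sqrt n\,\bPhi(0)\bmu'_{x,k}$.
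\hfill\QED

\section{Proof of Lemma \ref{lem:key}}
\label{app:key}

Since conditional expectation is a contraction in $L^1$, any integrable $X$ and $h(\Q)$ satisfy
\begin{equation}
\label{eq:contraction}
\|\e(X|\Q)-X\|_{L^1}\le2\|X-h(\Q)\|_{L^1}.
\end{equation}
Let $\Delta\pardef\hW-W{\bf 1}_{\tau\in\D}$. By \eqref{eq:W}, $\|\Delta\|_{L^4}$ is bounded, and H\"older's inequality gives
\begin{equation}
\label{eq:Holder}
\|\Delta\|_{L^2}\le\|\Delta\|_{L^1}^{1/3}\|\Delta\|_{L^4}^{2/3}.
\end{equation}
It is therefore enough to prove that $\|\Delta\|_{L^1}\to0$. With $X_t\pardef W{\bf 1}_{\tau=t}$, linearity yields
\begin{equation}
\label{eq:split}
\|\Delta\|_{L^1}\le\sum_{t\in\D}\|\e(X_t|\Q)-X_t\|_{L^1}+\|\e(W{\bf 1}_{\tau\notin\D}|\Q)\|_{L^1}.
\end{equation}
The term of index $t$ is at most $2P(\tau=t)$ for every $n$. By dominated convergence, it suffices to show that each term of \eqref{eq:split} tends to zero.

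\noindent\textbf{Step 1 (an atom $t$).}
The r.v. $W_t\pardef(\Q/t-N)/\sqrt{2N}=\sqrt{N/2}\,(\tau V/t-1)$ is a function of $\Q$ and equals $W$ when $\tau=t$. Hence, for $M>0$,
\[
\|X_t-W_t{\bf 1}_{|W_t|\le M}\|_{L^1}\le\e(|W|{\bf 1}_{|W|>M})+M\,P(\tau\ne t,\ |W_t|\le M).
\]
The first term is at most $\e(W^2)/M=1/M$. Given any value of $\tau$ other than $t$, $|W_t|\to\infty$ in probability because $V\to1$, so the second term tends to zero by dominated convergence. By \eqref{eq:contraction}, $\limsup_n\|\e(X_t|\Q)-X_t\|_{L^1}\le2/M$, and $M$ is arbitrary.

\noindent\textbf{Step 2 (the absolutely continuous part).}
By (A3), the measure $P(\ln\tau\in\cdot\,,\ \tau\notin\D)$ has a density $\psi\in L^1(\mathbb{R})$. Put
\[
\omega(z)\pardef\int_{\mathbb{R}}|\psi(y-z)-\psi(y)|\,dy.
\]
Then $\omega\le2$, and $\omega(z)\to0$ as $z\to0$ by continuity of translation in $L^1$ \cite[Prop.~8.5]{Folland1999}. Write the sign of $\e(W{\bf 1}_{\tau\notin\D}|\Q)$ as a function $\sigma$ of $\ln(\Q/N)=\ln\tau+\ln V$. Using the independence of $\tau$ and $V$, and then $\e(W)=0$, we obtain
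\begin{align*}
\|\e(W{\bf 1}_{\tau\notin\D}|\Q)\|_{L^1}
&=\e\Big[W\int\sigma(y)\,\psi(y-\ln V)\,dy\Big]\\
&=\e\Big[W\int\sigma(y)\big(\psi(y-\ln V)-\psi(y)\big)dy\Big]
\le\e[\,|W|\,\omega(\ln V)]\le\|\omega(\ln V)\|_{L^2}.
\end{align*}
The right-hand side tends to zero, because $\omega$ is bounded and $\ln V\to0$ in probability.
\hfill\QED

\section{Proof of Lemma \ref{lem:submodel}}
\label{app:submodel}

Since $\tau$ has mean one and is not constant, the bounded function
\[
\gamma(t)\pardef\frac{{\bf 1}_{t>1}-P(\tau>1)}{\e[(\tau-1){\bf 1}_{\tau>1}]}
\]
is well defined, with $\e[\gamma(\tau)]=0$ and $\e[\tau\gamma(\tau)]=1$. For small $|\epsilon|$, $(1+\epsilon\gamma)\,dF$ is therefore a probability distribution with mean $1+\epsilon$. Its image $F_\epsilon$ under $t\mapsto t/(1+\epsilon)$ has mean one. In this submodel, ${\bf y}_n$ has the density
\begin{equation}
\label{eq:submodel}
\int\big(1+\epsilon\gamma(t)\big)\,p\Big({\bf y}_n\Big|\frac{t}{1+\epsilon}\Big)dF(t).
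\end{equation}
The logarithmic derivative of the integrand at $\epsilon=0$ is $\gamma(t)+\frac N2-\frac{\Q}{2t}$. As in Appendix~\ref{app:SB}, the score is its conditional mean,
\[
h=\e[\gamma(\tau)|\Q]-\sqrt{N/2}\,\hW.
\]

This submodel is regular. Indeed, the integrand in \eqref{eq:submodel} is a joint density whose square root is continuously differentiable in $\epsilon$, and whose Fisher information $\int\frac{\gamma^2}{1+\epsilon\gamma}dF+\frac{N}{2(1+\epsilon)^2}$ is finite and continuous. These conditions imply differentiability in quadratic mean \cite[Lemma~7.6]{Vaart1998}, a property inherited by marginals \cite{Pollard2011}. Moreover, $\e(\Q h)=N\e[\tau\gamma(\tau)]-N\sqrt{N/2}\,\e(VW)=N-N=0$, as the constraint requires.

Hence $h\in\T$, and
\[
\rho_n\le\e\big[(\hW+\sqrt{2/N}\,h)^2\big]=\frac2N\,\e\big[\e(\gamma(\tau)|\Q)^2\big]\le\frac{2\,\e[\gamma^2(\tau)]}{N}.
\]
This proves the lemma with $C=2\,\e[\gamma^2(\tau)]$.
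\hfill\QED

\end{document}
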